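# Discriminative Learning can Succeed where Efficient Generative Learning Cannot Beat Guessing, Assuming SXDH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative algorithm builds a scoring function for each class from that class's examples alone, and predicts by comparing scores. We ask how badly such algorithms can fail on a problem that is easy to learn discriminatively.

Under the SXDH assumption on bilinear groups, we construct a concept class that is efficiently learnable with three mistakes, but on which every efficient generative algorithm has negligible advantage over guessing. We also give two limits on such separations. First, if running time is unrestricted, every efficiently and accurately learnable problem on $\{0,1\}^n$ admits generative advantage $\Omega(1/n)$ from polynomially many examples. Second, one-way functions can force the advantage of efficient generative algorithms below any prescribed inverse polynomial. However, black-box constructions whose correctness is independent of the one-way function cannot make it negligible when the two scorers may share random bits.

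## 1 Introduction

The *generative* approach to classification models each class separately, and assigns a new item to the class whose model rates it highest. The *discriminative* approach may use all the labelled data together. Goldberg [7, 8] formalized the distinction in the PAC model and asked whether every efficiently learnable concept class can be efficiently learned generatively.

Long and Servedio [17] proposed a separation from one-way functions, for a family of joint distributions rather than a concept class. They claimed that efficient generative algorithms have error at least $1/6-o(1)$ on this family. An error in the proof was later reported, and the journal version with Simon [18] gives an information-theoretic separation instead.

This paper asks how far the claim of [17] can be pushed. Can a generative algorithm be prevented from learning even *weakly*, that is, from achieving any inverse-polynomial advantage over guessing?

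Our main result is that under SXDH it can, even for a concept class that is efficiently learnable under every distribution. The error bound $1/6$ becomes $1/2$ minus a negligible amount, which is optimal. Under the same assumption, Goldberg's question has a negative answer.

We also explain the need for a new kind of construction. In the polynomial setting, no information-theoretic argument can rule out weak generative learning. One-way functions do yield the separation claimed in [17], but a natural family of black-box constructions always leaves an inverse-polynomial advantage.

In outline, our positive examples contain points of a hidden hyperplane, and our negative examples contain points of a hidden line perpendicular to it. The two kinds of points are encoded in different groups. Either class alone looks random, while a pairing between the groups exposes the geometry to anyone who has examples of both. The main step is to show that a comparison of two scores cannot take the place of the pairing.

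**Related work.** The closest works are [7, 8, 17, 18]. We know of no published correct proof of a computational separation in this model, and of no published answer to Goldberg's question. Ng and Jordan [20] compare particular generative and discriminative algorithms.

Several of our tools come from elsewhere. Bun and Zhandry [3] attached zero-knowledge proofs to examples to obtain distribution-free learnability. Combining hidden subspaces with the extraction properties of inner products [4] is a technique from leakage-resilient cryptography [1, 5]. Our upper bounds use regularized maximum entropy [6], multiplicative-weights fitting [12], and shared random thresholds as in replicable learning [14]. They also use the discovery of hidden oracle queries by simulation [15, 2].

Section 2 states the model and results. Section 3 gives the construction, which Sections 4 and 5 analyze. Sections 6 and 7 prove the two limits.

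## 2 Definitions and main results

All objects are indexed by a security parameter $\kappa$, and the domain is $X=\{0,1\}^n$ with $n=\mathrm{poly}(\kappa)$. A *source* is a distribution on $X\times\{-1,1\}$, and a *learning problem* is a set of sources. We write $\mathrm{negl}$ for a quantity that is $\kappa^{-\omega(1)}$, and $Q(f)$ for the mean of $f$ under $Q$. Cryptographic assumptions are against polynomial-size circuits.

### 2.1 Discriminative learning

A problem is *efficiently learnable* if some algorithm, given examples from any of its sources, with probability $1-\delta$ outputs a classifier whose error is within $\epsilon$ of optimal. Both training and evaluation must take time $\mathrm{poly}(\kappa,1/\epsilon,1/\delta)$. PAC learning of a concept class is the case in which the problem contains every source labelled by a concept in the class.

### 2.2 Generative learning

We use the model of [17]. From a sample of $m$ labelled examples, form $S_+$ by replacing each negative example with $\diamond$ and erasing the labels. Form $S_-$ symmetrically. A generative algorithm $A$ is run once on each, producing scoring functions $h_+,h_-:X\to\mathbf R$. Its *advantage* on a source $P$ is

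$$\mathrm{adv}(A,P)=\Pr\big[y\,(h_+(x)-h_-(x))>0\big]-\tfrac12 .$$

The probability is over the sample, the coins of $A$, and a test example $(x,y)\sim P$. Ties count as errors, but an algorithm can break them at random by slightly perturbing its scores.

We call $A$ *efficient* if its scores are rational numbers computed by polynomial-size circuits from the filtered sample, the coins and $x$. It has *shared coins* if the two runs also receive a common random string. Our lower bounds allow shared coins, and they allow different algorithms for the two classes.

### 2.3 Main result

**Theorem 1.** *Assume SXDH. There is a class $C$ of polynomial-time evaluable concepts with the following properties.*

*(a) $C$ is learnable online in polynomial time with at most three mistakes, and hence is efficiently PAC learnable.*

*(b) A generative algorithm with unrestricted running time PAC learns $C$ from $O(\frac1\epsilon\log\frac1{\epsilon\delta})$ examples.*

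*(c) There is a distribution $\mathcal D$ over sources labelled by concepts in $C$ such that every efficient generative algorithm $A$ has $\mathbf E_{P\sim\mathcal D}\,\mathrm{adv}(A,P)\le\mathrm{negl}$.*

### 2.4 Limits on separations

**Theorem 2.** *Let $\mathcal H$ be a finite set of classifiers on $\{0,1\}^n$, and let $0<\beta\le1$. There is a generative algorithm, with unrestricted running time and no shared coins, that uses $\mathrm{poly}(n,\log|\mathcal H|,1/\beta)$ examples and has the following guarantee. On every source on which some member of $\mathcal H$ has error at most $(1-\beta)/2$, its advantage is at least $\beta^3/(512(n+1))$.*

An efficient learner outputs polynomial-size circuits. Taking $\mathcal H$ to be all circuits of that size gives advantage $\Omega(1/n)$ on every problem that can be efficiently learned to error $1/4$.

**Theorem 3.** *If one-way functions exist, then for every constant $c>0$ there is an efficiently learnable problem with optimal error zero on which every efficient generative algorithm has advantage at most $\kappa^{-c}+\mathrm{negl}$, averaged over the sources.*

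To state a converse, encode the one-way function as an oracle $O:\{0,1\}^*\to\{0,1\}$.

**Definition 1.** A *black-box construction* consists of two polynomial-time oracle algorithms, $\mathrm{Samp}$ and $L$. Each key $k$ of polynomial length defines a source $P_k^O$, which draws a uniform label $y$ and then $x\leftarrow\mathrm{Samp}^O(k,y)$. The learner $L^O$ predicts the label of a test example from $t=\mathrm{poly}(\kappa)$ labelled examples.

The construction is *robust* if, for every $k$, with probability at least $3/4$ over the labels and all coins, the prediction is correct for all oracles $O$ simultaneously.

Robustness holds when the learner recovers a key from examples that do not involve $O$ and then decrypts. This is the strategy of [17], and the construction for Theorem 3 is robust.

**Theorem 4.** *For every robust black-box construction, some generative algorithm with shared coins has advantage at least $1/\mathrm{poly}(\kappa)$ on $P_k^O$, for every $k$ and $O$. Its running time is unrestricted, but it uses polynomially many examples and oracle queries, including the queries needed to evaluate a score.*

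A random function is one-way against algorithms that make polynomially many queries, whatever their running time [15]. So for a robust construction, no fully black-box reduction can turn weak generative learners with shared coins into inverters. We do not know whether robustness can be dropped.

## 3 The construction and the main idea

A bilinear group generator outputs groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\ge2^\kappa$, generators $g_1,g_2$, and an efficient nondegenerate bilinear map $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Group elements have unique, efficiently recognizable encodings. Write $[a]_i=g_i^a$, and extend this coordinatewise to vectors. Given $[u]_1$ and $[v]_2$, the pairing lets one test whether $\langle u,v\rangle=0$.

**Definition 2.** The *symmetric external Diffie–Hellman* (SXDH) assumption says that some such generator has the following property. For $i=1,2$ and uniform $a,b,c\in\mathbf F_p$, the triples $[(a,b,ab)]_i$ and $[(a,b,c)]_i$ are computationally indistinguishable.

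We use two known consequences of SXDH.

- There is a perfectly binding, computationally hiding commitment scheme, for example bitwise ElGamal encryption together with its public key.
- There is a non-interactive proof system for NP with perfect completeness, perfect soundness and computational zero knowledge [10, 11]. Soundness holds for every honestly generated reference string. Zero knowledge means that an efficient simulator generates a reference string with a trapdoor, and then produces each proof from the trapdoor and the statement alone. Its output is indistinguishable from the honest one for polynomially many true statements.

### 3.1 The construction

A *key* is a triple $k=(s,b,\tau)$ with $s,b\in\mathbf F_p^6$, $s\ne0$ and $\tau\in\mathbf F_p$. It specifies a hyperplane and a line,

$$\Pi=\{u:\langle u,s\rangle=\tau\},\qquad \Lambda=\{b+\sigma s:\sigma\in\mathbf F_p\}.$$

Call $(u,v)\in\mathbf F_p^6\times\mathbf F_p^6$ a *positive pair* if $u\in\Pi$ and $v\notin\Lambda$. Call it a *negative pair* if $u\notin\Pi$ and $v\in\Lambda$.

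A *header* $w$ consists of a group description, a reference string and a commitment to a key, all possible outputs of the honest algorithms. By perfect binding, $w$ determines the key. A string is *valid for $w$* if it has the form

$$x=(w,[u]_1,[v]_2,\pi),$$

where $\pi$ is an accepted proof of the NP statement "the commitment opens to a key for which $(u,v)$ is a positive pair or a negative pair." All such strings are padded to a common length $n$.

The concept $c_w$ labels $x$ with $1$ if $x$ is valid for $w$ and $u\in\Pi$. It labels every other string $-1$. Given the key, it can be evaluated in polynomial time. Let $C$ be the class of all $c_w$.

To draw a source from $\mathcal D$, generate the groups, a uniform key and a header. The source chooses a uniform label, then a uniform pair of that sign, and attaches the header and an honest proof.

### 3.2 The idea

*Why discriminative learning is easy.* Two points of $\Lambda$ give an encoding of a normal vector to $\Pi$. With this vector and one point of $\Pi$, the pairing decides membership in $\Pi$. The proofs guarantee that every valid negative example supplies a point of $\Lambda$, whatever the distribution.

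*Why generative learning is hard.* It is not enough to show that each scorer's input looks random, because the two inputs together reveal the label. The passage from individual to joint indistinguishability is also where the argument in Section 5.4 of [17] breaks down.

We therefore proceed in two stages. First we change the joint distribution indistinguishably, preserving every relation that the pairing can test. Afterwards the label is expressed only by orthogonality relations between vectors that underlie the two samples. Then we remove those relations. An efficient observer of both samples could notice this second change, but we show unconditionally that a comparison of two scores cannot.

## 4 Discriminative Algorithms Succeed

**Proof of Theorem 1(a).** The learner passes through four stages, advancing after each mistake.

1. Predict $-1$. A mistake reveals the target header $w$ and some $[u_1]_1$ with $u_1\in\Pi$. From now on, strings that are not valid for $w$ are correctly labelled $-1$. By soundness, every valid string contains a positive or a negative pair.
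2. Predict $1$ on valid strings. A mistake reveals $[v_1]_2$ with $v_1\in\Lambda$.
3. On valid strings, predict $-1$ exactly when $v=v_1$. These negative predictions are correct, so a mistake reveals $[v_2]_2$ with $v_2\in\Lambda\setminus\{v_1\}$.
4. On valid strings, predict $1$ exactly when $\langle u-u_1,v_2-v_1\rangle=0$, which is tested with the pairing.

Since $v_2-v_1$ is a nonzero multiple of $s$, the last stage makes no mistakes. The standard conversion of [16] gives an efficient PAC learner. ∎

Generative algorithms also succeed if they are given enough time.

**Proof of Theorem 1(b).** Concepts with different headers have disjoint positive sets. If the filtered sample contains only $\diamond$, output the constant $-2$. Otherwise, if some concept is positive on all the visible examples, output that concept. Otherwise output the constant $0$.

If one class is absent from the sample, the classifier errs exactly on that class. If both are present, then $h_+$ is the target, and $h_-$ is either $0$ or a concept $c'$ disjoint from the target. In the first case there are no errors. In the second, the errors are the negative points on which $c'=-1$, and $c'$ is determined by a single training example.

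In every case the error region contains no training example. A union bound shows that its probability exceeds $\epsilon$ with probability at most $(m+2)(1-\epsilon)^{m-1}$. ∎

## 5 Efficient Generative Algorithms Cannot Beat Guessing

### 5.1 Comparisons cannot detect inner products

**Lemma 1.** *Let $\mathbf F$ be a field of order $q$, let $\ell\in\{1,2\}$, and fix $t\in\mathbf F^\ell$. Let $U$ be the uniform distribution on pairs $(a,s)$ with $a=(a_1,\dots,a_\ell)\in(\mathbf F^6)^\ell$ and $s\in\mathbf F^6$. Let $D$ be $U$ conditioned on $\langle a_i,s\rangle=t_i$ for all $i$. If real numbers $Y$ and $Z$ are computed from $a$ and $s$ respectively, using independent private coins, then*

$$\Pr_D[Y>Z]\le\Pr_U[Y>Z]+O(q^{-1/2}).$$

*Proof.* Let $f(a)$ and $g(s)$ take values in $[0,1]$, and let $\chi$ be a nontrivial additive character of $\mathbf F$. The conditioning event $E$ satisfies

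$$q^\ell\,\mathbf 1_E=\sum_{\lambda\in\mathbf F^\ell}\chi\Big(\big\langle\textstyle\sum_i\lambda_ia_i,\,s\big\rangle-\langle\lambda,t\rangle\Big).$$

For $\lambda\ne0$, the vector $z=\sum_i\lambda_ia_i$ is uniform. Cauchy–Schwarz and Parseval give

$$\big|\mathbf E_U[f(a)g(s)\chi(\langle z,s\rangle)]\big|\le\mathbf E_z\big|\mathbf E_s\,g(s)\chi(\langle z,s\rangle)\big|\le q^{-3}.$$

Hence $|q^\ell\Pr_U[E]\,D(fg)-U(fg)|\le1/q$. Taking $f=g=1$ gives $|q^\ell\Pr_U[E]-1|\le1/q$. Together these imply

$$|D(fg)-U(fg)|\le2/q.\tag{1}$$

Cut $\mathbf R$ at the $K$-quantiles of $Y$ under $U$. This gives at most $2K+1$ pieces $I$, each a single point or an open interval with $\Pr_U[Y\in I]\le1/K$. The event $Y>Z$ is contained in the disjoint union

$$W=\bigcup_I\{Y\in I,\ Z<\sup I\}.$$

Applying (1) to each term gives $\Pr_D[W]\le\Pr_U[W]+2(2K+1)/q$. If $W$ holds and $Y\le Z$, then $Y$ and $Z$ lie in the same open piece. They are independent under $U$, so this has probability at most $1/K$. Take $K=\lceil\sqrt q\rceil$. ∎

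### 5.2 Lines look like hyperplanes

Let $\Gamma\subset\mathbf F_p^6$ be an affine hyperplane. By *$N$ points on a random line in $\Gamma$* we mean $a+\sigma_1r,\dots,a+\sigma_Nr$. Here $a$ is uniform in $\Gamma$, $r$ is uniform in the linear subspace parallel to $\Gamma$, the $\sigma_j$ are uniform in $\mathbf F_p$, and all are independent. The next lemma is standard (see [19]).

**Lemma 2.** *Assume SXDH, and let $N=\mathrm{poly}(\kappa)$ and $i\in\{1,2\}$. When encoded in $\mathbb G_i$, $N$ points on a random line in $\Gamma$ are computationally indistinguishable from $N$ independent uniform points of $\Gamma$. This holds even if the distinguisher chooses $\Gamma$.*

*Proof.* For uniform $\sigma\in\mathbf F_p^N$ and $\rho\in\mathbf F_p^5$, replace the entries of the matrix $([\sigma_j\rho_l]_i)$ by uniform elements one at a time. Each replacement embeds a Diffie–Hellman challenge for $\sigma_j$ and $\rho_l$. Every other product involves at most one of these two unknown exponents, so its encoding can be computed. The matrix is therefore pseudorandom.

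Now add the same uniform vector to every row, and apply an affine bijection $\mathbf F_p^5\to\Gamma$. Both operations can be performed on encodings. ∎

### 5.3 Removing the proofs

Fix an efficient generative algorithm. Consider the experiment that draws a source from $\mathcal D$, trains the algorithm, and tests it on one example. We make three changes, each of which alters the success probability negligibly.

1. Simulate the reference string and all proofs. This is justified by zero knowledge.
2. Commit to a string of zeros instead of the key. This is justified by hiding, since the opening is no longer used.
3. Draw positive pairs uniformly from $\Pi\times\mathbf F_p^6$ and negative pairs uniformly from $\mathbf F_p^6\times\Lambda$. This costs at most $1/p$ per example in statistical distance.

Given the groups, the header and the trapdoor are now independent of the key. We regard them as shared coins, along with the training labels and the coins that simulate the test example's proof. Each scorer can use private coins to generate the uniform halves of its training pairs and to simulate their proofs.

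It therefore suffices to consider efficient scores of the form

$$Y=Y([U_1]_1,\dots,[U_m]_1,\ [u]_1,[v]_2),\qquad Z=Z([V_1]_2,\dots,[V_m]_2,\ [u]_1,[v]_2).$$

Here the $U_j$ are uniform in $\Pi$, the $V_j$ are uniform in $\Lambda$, and $(u,v)$ is the test pair. Let $\mathcal R_+$ and $\mathcal R_-$ be the joint distributions of all these encodings when the test label is $1$ and $-1$, respectively.

**Definition 3.** In the experiment $\mathcal E_0$, the vectors $u,v,\alpha,r,\beta,s\in\mathbf F_p^6$ and the scalars $\sigma_j,\sigma'_j$ are independent and uniform, and

$$U_j=u+\alpha+\sigma_jr,\qquad V_j=v+\beta+\sigma'_js.$$

The experiment $\mathcal E_+$ is $\mathcal E_0$ conditioned on $\langle\alpha,s\rangle=\langle r,s\rangle=0$. The experiment $\mathcal E_-$ is $\mathcal E_0$ conditioned on $\langle\beta,r\rangle=\langle s,r\rangle=0$. Each outputs the encodings listed above.

### 5.4 Positive test examples

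**Lemma 3.** *Under SXDH, $\mathcal R_+$ and $\mathcal E_+$ are computationally indistinguishable.*

*Proof.* Apply Lemma 2 in $\mathbb G_1$ to $U_1,\dots,U_m$, generating everything else from the key. This gives $U_j=a+\sigma_jr$, with $a$ uniform in $\Pi$ and $r$ uniform in $s^\perp$.

Since $\tau$ is uniform, $u$ is uniform in $\mathbf F_p^6$ and independent of $s$. Given $u$ and $s$, the vectors $\alpha=a-u$ and $r$ are independent and uniform in $s^\perp$. The vectors $v$ and $\beta=b-v$ are uniform, and are independent of each other and of $(u,s,\alpha,r)$.

This is exactly $\mathcal E_+$ conditioned on $s\ne0$, an event of probability $1-O(1/p)$. ∎

### 5.5 Negative test examples

**Lemma 4.** *Under SXDH, $\mathcal R_-$ and $\mathcal E_-$ are computationally indistinguishable.*

*Proof.* Again use Lemma 2 to pass to $U_j=a+\sigma_jr$. This time $u$ is independent of the key, so $\tau$ is used only to draw $a$. Thus $a$ is uniform in $\mathbf F_p^6$ and independent of $(r,s,b,u)$.

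The pair $(r,s)$ is a uniform orthogonal pair with $s\ne0$. At a statistical cost of $O(1/p)$, we may instead draw a uniform $r\ne0$ and then a uniform $s\in r^\perp$. We may draw $b$ by choosing a uniform $\tau'$ and then a uniform point of

$$\Gamma=\{z:\langle z,r\rangle=\tau'\}.$$

Now $v,V_1,\dots,V_m$ are $m+1$ points on a random line in $\Gamma$, and $b$ and $s$ are used nowhere else. By Lemma 2 in $\mathbb G_2$, we may replace these points with independent uniform points of $\Gamma$.

Apply Lemma 2 once more, to $V_1,\dots,V_m$ only. This gives $V_j=b'+\sigma'_js'$ for fresh uniform $b'\in\Gamma$ and $s'\in r^\perp$.

Since $\tau'$ is uniform, $v$ is uniform and independent of $r$. Given $v$ and $r$, the vectors $\beta=b'-v$ and $s'$ are independent and uniform in $r^\perp$. Set $\alpha=a-u$ and rename $s'$ as $s$. The result is $\mathcal E_-$ conditioned on $r\ne0$, an event of probability $1-O(1/p)$. ∎

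### 5.6 Proof of Theorem 1(c)

By Section 5.3 and Lemmas 3 and 4, the success probability is at most

$$\tfrac12\Pr_{\mathcal E_+}[Y>Z]+\tfrac12\Pr_{\mathcal E_-}[Z>Y]+\mathrm{negl}.$$

Fix the groups, the shared coins, $u$ and $v$. These have the same distribution in all three experiments. Then $Y$ is a privately randomized function of $(\alpha,r)$, and $Z$ is a privately randomized function of $(\beta,s)$.

For $\mathcal E_+$, treat $\beta$ as a private coin and apply Lemma 1 to $(\alpha,r)$ and $s$. For $\mathcal E_-$, treat $\alpha$ as a private coin and apply Lemma 1 to $(\beta,s)$ and $r$. The success probability is then at most

$$\tfrac12\Pr_{\mathcal E_0}[Y>Z]+\tfrac12\Pr_{\mathcal E_0}[Z>Y]+O(p^{-1/2})+\mathrm{negl}\ \le\ \tfrac12+\mathrm{negl}.\qquad∎$$

## 6 Unrestricted Generative Algorithms Beat Guessing

**Proof of Theorem 2.** Let $\Omega=X\cup\{\diamond\}$, and extend each $f\in\mathcal H$ by $f(\diamond)=0$. Let $P_\pm$ be the distribution of one entry of $S_\pm$. For any $g$ with $g(\diamond)=0$, we have $P_+(g)-P_-(g)=\mathbf E[y\,g(x)]$. Set

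$$\alpha=\beta/8,\qquad B=(n+1)/\alpha,\qquad\eta=\beta^2/(32B).$$

For $w\in\mathbf R^{\mathcal H}$, put $g_w=\sum_fw_ff$. Given a filtered sample with empirical distribution $\hat P$, the algorithm maximizes

$$\hat P(g_w)-\ln\Big(\frac1{|\Omega|}\sum_{z\in\Omega}e^{g_w(z)}\Big)-\alpha\|w\|_1 .$$

The objective is $0$ at $w=0$ and is at most $\ln|\Omega|-\alpha\|w\|_1$. So a maximizer exists and satisfies $\|w\|_1\le B$. The algorithm draws uniform $\theta\in[-B,B]$ and $\zeta\in[0,1)$, and outputs

$$h(x)=\mathbf 1[g_w(x)>\theta]+\zeta.$$

Let $w_\pm$ be the maximizers in the two runs, and let $\Delta=g_{w_+}-g_{w_-}$. Over the private coins, $\Pr[h_+(x)>h_-(x)]=\frac12+\Delta(x)/(4B)$, and ties have probability zero. Given the sample, the advantage is therefore

$$\big(P_+(\Delta)-P_-(\Delta)\big)/(4B).\tag{2}$$

Let $Q_\pm$ be the distribution on $\Omega$ proportional to $\exp(g_{w_\pm})$. Optimality gives $\hat P_\pm(f)-Q_\pm(f)=\alpha\,\xi_\pm(f)$ for all $f$, where $\xi_\pm$ is a subgradient of the $\ell_1$ norm at $w_\pm$. Convexity gives $\langle\xi_+-\xi_-,w_+-w_-\rangle\ge0$. By Pinsker's inequality,

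$$\hat P_+(\Delta)-\hat P_-(\Delta)\ \ge\ Q_+(\Delta)-Q_-(\Delta)=\mathrm{KL}(Q_+\|Q_-)+\mathrm{KL}(Q_-\|Q_+)\ \ge\ \|Q_+-Q_-\|_1^2 .$$

With $O(\eta^{-2}\log(|\mathcal H|/\eta))$ examples, $|\hat P_\pm(f)-P_\pm(f)|\le\eta$ for all $f\in\mathcal H$, except with probability $\eta/2$. Suppose this holds. Some $f$ has $P_+(f)-P_-(f)\ge\beta$, so

$$\|Q_+-Q_-\|_1\ge\beta-2\alpha-2\eta\ge\beta/2.$$

It follows that $P_+(\Delta)-P_-(\Delta)\ge\beta^2/4-4\eta B=\beta^2/8$, and (2) is at least $\eta$. Allowing for the exceptional samples leaves advantage at least $\eta/2=\beta^3/(512(n+1))$. ∎

## 7 What One-Way Functions Give

### 7.1 Proof of Theorem 3

One-way functions yield pseudorandom functions $f_k:\{0,1\}^\kappa\to\{-1,1\}$ with $\kappa$-bit keys [9, 13]. Identify the keys with the field $\mathbf F$ of order $2^\kappa$, and let $\theta$ be the largest power of two not exceeding $\kappa^{-c}$.

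There is one source for each $r,s\in\mathbf F^6$. It sets $k=\langle r,s\rangle$ and draws a uniform label $y$.

- With probability $\theta$, the example is $(1,r)$ if $y=1$, and $(2,s)$ if $y=-1$.
- Otherwise, the example is $(3,z,y f_k(z))$ for a uniform $z$.

A sample of size $O(\theta^{-1}\log(2/\delta))$ reveals both $r$ and $s$ with probability $1-\delta$. The learner then classifies perfectly. This holds for any function family $f$, so the construction is robust.

Now choose $r$ and $s$ uniformly, and consider a test example of the third kind. Condition on $k$, the labelled test example, the training labels and the shared coins. The two scores are then privately randomized functions of $r$ and $s$, which are uniform subject to $\langle r,s\rangle=k$. By Lemma 1 with $\ell=1$, applied in the direction given by the test label, it suffices to bound the success probability when $r$ and $s$ are replaced by independent uniform vectors.

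After this replacement, $k$ is used only through $f_k$, and its distribution is within $2^{-6\kappa}$ of uniform. So we may replace $f_k$ with a random function at negligible cost. Except with probability $m2^{-\kappa}$, the test string $z$ does not occur in the sample, and then the test label is independent of both scores.

The success probability on examples of the third kind is thus at most $\frac12+\mathrm{negl}$. The remaining examples have probability $\theta\le\kappa^{-c}$. ∎

### 7.2 Discovering the sampler's queries

We turn to Theorem 4. The two runs of the algorithm will try to build the same model of the data. If they disagree, their first disagreement provides a weak classifier. If they agree, they can discover oracle queries made by the sampler, and there are only polynomially many of these per example.

Fix a robust construction, a key and an oracle. Let $T$ bound the running times of $\mathrm{Samp}$ and $L$, and pad the query sequence of $L$ to length exactly $T$. Set

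$$R=80T(t+1),\qquad N=n+R(t+1)T,\qquad\gamma=\frac1{20(t+1)^2}.$$

A *probe* is a deterministic procedure that takes $x$ and makes a fixed number of adaptive oracle queries. The *record* of $x$ is $x$ followed by the answers. By replaying the probe, any string of the same length can be read as an example together with a list of query–answer pairs.

Let $\omega$ consist of $t$ training labels and coins for $L$. The procedure $\mathrm{Sim}(z_0,\dots,z_t;\omega)$ runs $L$ on the examples in these records, with $z_0$ as the test example. It answers each query with the first matching entry in the records' lists, or with $0$ if there is none. It never calls $O$.

The probe $K_0$ makes no queries. Given $K_r$ and a distribution $Q$ on strings of its record length, define $K_{r+1}$ as follows.

- For each $j\in\{0,\dots,t\}$, draw and store a uniform $\omega$ and independent records $z_i\sim Q$ for $i\ne j$.
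- On input $x$, run $K_r$. Then, for each $j$, run $\mathrm{Sim}$ on the data stored for $j$, with the $K_r$-record of $x$ in position $j$. Submit the $T$ queries of that run to $O$.

For $r\le R$, records have at most $N$ bits. We store the drawn records with their lists written out, so replaying $K_r$ takes polynomial time. Consequently, one polynomial bounds the circuit size of the following two functions of a single record, when all other arguments are fixed:

- the prediction of $\mathrm{Sim}$;
- whether $\mathrm{Sim}$ queries a given set of at most $T$ strings.

Let $\mathcal T_r$ consist of all $\{0,1\}$-valued functions on $K_r$-records with circuits of that size, together with their complements. Then $\log|\mathcal T_r|=\mathrm{poly}(\kappa)$.

Let $D_y$ be the distribution of the $K_r$-record of an example with label $y$. Call $Q$ *accurate* if $|Q(\varphi)-D_y(\varphi)|\le\gamma$ for both labels and all $\varphi\in\mathcal T_r$. Let $\Psi(K)\in[0,T]$ be the expected number of distinct queries that are made both by $\mathrm{Samp}$, in generating a random example, and by $K$ on that example. Extending a probe never decreases $\Psi$.

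**Lemma 5.** *If $Q$ is accurate, then $\mathbf E\,\Psi(K_{r+1})\ge\Psi(K_r)+\frac1{20(t+1)}$.*

*Proof.* Run $\mathrm{Sim}$ on the records of $t+1$ real examples, with their true training labels. Replacing the test record by a draw from $Q$ makes the prediction independent of the test label. Hence $\mathrm{Sim}$ is correct with probability at most $\frac12+\gamma$.

Let $W_j$ be the set of queries that were made in generating example $j$ but are absent from its record. Let $O'$ agree with $O$ on all the sampler's queries and all recorded queries for these $t+1$ examples, and equal $0$ elsewhere. With the same coins, $\mathrm{Samp}^{O'}$ generates the same examples. If $\mathrm{Sim}$ avoids every $W_j$, its execution is that of $L^{O'}$.

By robustness, $\mathrm{Sim}$ must therefore query some $W_j$ with probability at least $\frac34-\frac12-\gamma\ge\frac15$. For some fixed $j$, it queries $W_j$ with probability at least $\frac1{5(t+1)}$.

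Replace the other $t$ records, one at a time, by draws from $Q$. Accuracy bounds the total loss by $t\gamma$, which leaves probability at least $\frac1{10(t+1)}$. This is the $j$th simulation in $K_{r+1}$, provided that the stored label for position $j$, if there is one, equals the example's label. That happens with probability at least $1/2$. Every query in $W_j$ is a new contribution to $\Psi$. ∎

### 7.3 The algorithm

Set

$$M=\lceil8N/\gamma^2\rceil,\quad J=RM\max_r|\mathcal T_r|,\quad\lambda=\tfrac4\gamma\ln(16J),\quad\nu=\frac1{8\lambda(RM+1)},\quad\eta=\frac\nu{64}.$$

Although $J$ may be exponential, $\lambda$, $1/\nu$ and $1/\eta$ are polynomial.

The algorithm performs rounds $r=0,\dots,R-1$. In round $r$, it applies $K_r$ to a fresh block of $m_0$ visible examples, obtaining an empirical distribution $\hat D$ of records. It initializes $Q$ to the uniform distribution and proceeds as follows.

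1. Scan $\mathcal T_r$ in a fixed order. Each test $\varphi$ poses a *question*. Compute $d=\hat D(\varphi)-Q(\varphi)$, draw a fresh shared uniform $\xi\in[0,1]$, and answer *yes* if $\xi\le e^{\lambda(d-\gamma/2)}$.
2. At the first yes, multiply $Q$ by $e^{\gamma\varphi}$, normalize, and restart the scan.
3. Stop after a complete scan with no yes, or after $M$ updates. Build $K_{r+1}$ from $Q$ using shared coins.

There are at most $J$ questions in all. If question $i$ was answered no, put $e_i(x)=0$. If it was answered yes, put $e_i(x)=2\varphi(z)-1$, where $\varphi$ is its test and $z$ is the record of $x$ for that round. The score is

$$h(x)=\sum_i4^{-i}e_i(x)+4^{-J-1}\zeta,$$

where $\zeta\in[0,1]$ is private and uniform. Evaluating $h$ requires only the oracle queries of $K_R$.

### 7.4 Proof of Theorem 4

A polynomial sample contains $Rm_0$ examples of each class except with probability $\eta$. At a cost of $\eta$ in advantage, we may therefore assume that both runs have enough examples.

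The runs have identical probes, models and questions until they first answer a question differently. Call this the *split*. If there is no split, the scores differ only through $\zeta$, and the advantage is $0$.

Suppose there is a split at question $i$, with test $\varphi$. The $i$th terms of the two scores differ by $4^{-i}$. All later terms together differ by at most $\frac23\cdot4^{-i}$. So the class whose run said yes is predicted exactly when $\varphi=1$, and the advantage is

$$\tfrac12\big(D_{\rm yes}(\varphi)-D_{\rm no}(\varphi)\big).\tag{3}$$

Both runs used the same $\xi$, so the empirical *gap* $\hat D_{\rm yes}(\varphi)-\hat D_{\rm no}(\varphi)$ is positive. To show that a split with gap greater than $\nu$ is likely, we bound four events.

**(i) A bad estimate.** This is the event that, in some round begun before the split, an empirical mean is off by more than $\eta$. Each block is independent of the probe applied to it. By Hoeffding's inequality and a union bound, a polynomial $m_0$ makes the probability at most $\eta$.

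**(ii) A yes with $d<\gamma/4$.** Over both runs, the probability is at most $2Je^{-\lambda\gamma/4}=1/8$.

**(iii) A split with gap at most $\nu$.** Consider a question reached in agreement, at which the two empirical means differ by at most $\nu$. The two probabilities of a yes are within a factor $e^{\lambda\nu}$. So the conditional probability of a split is at most $\lambda\nu$ times the conditional probability that some run says yes. At most $RM+1$ questions reached in agreement receive a yes. Summing over questions bounds the probability by $\lambda\nu(RM+1)=1/8$.

**(iv) Every round ends in agreement, with an accurate $Q$.** The coins that extend the probe are fresh. Lemma 5 and the monotonicity of $\Psi\in[0,T]$ therefore bound the expected number of such rounds by $20T(t+1)=R/4$. So the probability is at most $1/4$.

Suppose that neither (i) nor (ii) occurs, and that there is no split. By Hoeffding's lemma, each update decreases $\mathrm{KL}(\hat D\|Q)$ by

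$$\gamma\hat D(\varphi)-\ln Q(e^{\gamma\varphi})\ \ge\ \gamma d-\gamma^2/8\ \ge\ \gamma^2/8 .$$

The divergence starts below $N$, so every round makes fewer than $M$ updates and ends with a complete scan of noes. At that point $d<\gamma/2$ for every test, in both runs. Since $\mathcal T_r$ is closed under complements and $\eta\le\gamma/2$, the model $Q$ is accurate. Thus (iv) occurs.

Consequently, with probability at least $1-\eta-\frac18-\frac18-\frac14\ge\frac14$, there is a split with gap greater than $\nu$ and no bad estimate. Whenever there is a split and no bad estimate, (3) is at least half the gap minus $\eta$. Allowing also for (i) and for a shortage of examples, the advantage is at least

$$\nu/8-3\eta\ \ge\ \nu/16\ =\ 1/\mathrm{poly}(\kappa).\qquad∎$$

## References

[1] Z. Brakerski, Y. T. Kalai, J. Katz, and V. Vaikuntanathan. Overcoming the hole in the bucket: Public-key cryptography resilient to continual memory leakage. In *FOCS*, 2010.

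[2] Z. Brakerski, J. Katz, G. Segev, and A. Yerukhimovich. Limits on the power of zero-knowledge proofs in cryptographic constructions. In *TCC*, 2011.

[3] M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. In *TCC 2016-A*. arXiv:1505.00388.

[4] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2), 1988.

[5] Y. Dodis, A. Lewko, B. Waters, and D. Wichs. Storing secrets on continually leaky devices. In *FOCS*, 2011.

[6] M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8, 2007.

[7] P. W. Goldberg. When can two unsupervised learners achieve PAC separation? In *COLT*, pages 303–319, 2001.

[8] P. W. Goldberg. Some discriminant-based PAC algorithms. *Journal of Machine Learning Research*, 7:283–306, 2006.

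[9] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

[10] J. Groth, R. Ostrovsky, and A. Sahai. New techniques for noninteractive zero-knowledge. *Journal of the ACM*, 59(3), 2012.

[11] J. Groth and A. Sahai. Efficient noninteractive proof systems for bilinear groups. *SIAM Journal on Computing*, 41(5), 2012.

[12] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[13] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

[14] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[15] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

[16] N. Littlestone. From on-line to batch learning. In *COLT*, 1989.

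[17] P. M. Long and R. A. Servedio. Discriminative learning can succeed where generative learning fails. In *COLT*, 2006.

[18] P. M. Long, R. A. Servedio, and H. U. Simon. Discriminative learning can succeed where generative learning fails. *Information Processing Letters*, 103(4):131–135, 2007. The error in [17] is noted at cs.columbia.edu/~rocco/papers/colt06discgen.html.

[19] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *Journal of Computer and System Sciences*, 58(2), 1999.

[20] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *NIPS*, 2001.
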